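# Orders of approximation by rank-1 lattice sampling for positive isotropic and dominating mixed smoothness

Claude

*Autonomous unpublished manuscript*

In this paper, we determine how well periodic functions of isotropic smoothness $\alpha>0$ and dominating mixed smoothness $\beta>0$ can be approximated from their values on one rank-1 lattice of size $M$, in any fixed dimension $d\ge2$. For the corresponding Hilbert space with $\alpha/d+\beta>1/2$, the least worst case error in $L^2$ has the exact order $M^{-\alpha/d-\beta/2}$ if $d$ is even. Thus, only the mixed part of the smoothness is halved. For odd $d$, the exact exponent is slightly larger. More generally, we find the optimal exponent in $L^q$ for every $1\le q\le\infty$. The bounds match up to constants, except for at most finitely many $q>2$, where a logarithmic gap remains. The lower bounds hold for arbitrary algorithms and lattices of arbitrary rank. As a consequence, we obtain an explicit range of parameters in which a single rank-1 lattice is order optimal among all sampling sets. We also determine the exact order of the size of the smallest reconstructing rank-1 lattice for the associated generalized hyperbolic crosses.

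*Keywords and phrases*: rank-1 lattice, lower bounds, hybrid smoothness, generalized hyperbolic cross, trigonometric interpolation

*AMS Mathematics Subject Classification*: 65T40, 42A10, 41A25, 41A63

## 1 Introduction

Sampling on a rank-1 lattice reduces a multivariate discrete Fourier transform to a one-dimensional FFT. The price is oversampling, since the lattice has to separate all relevant frequencies. Kämmerer, Potts and Volkmer [9] analyzed this method for spaces with isotropic smoothness $\alpha$ and dominating mixed smoothness $\beta$. For the frequency index sets $\mathcal I=\mathcal I_N^{d,T,\gamma}$ with $T=-\alpha/\beta$, they proved errors of order $N^{-(\alpha+\beta)}$ using lattices of size $M\le|\mathcal I|^2$. In the Hilbert space setting, their estimate requires additional mixed smoothness of more than $1/2$. We ask what the best possible error is in terms of $M$.

For $\alpha\le0$, the main rate in $L^2$ is known under suitable smoothness assumptions. Byrenheid, Kämmerer, Ullrich and Volkmer [2] proved the lower bound $cM^{-(\alpha+\beta)/2}$ and upper bounds which match it up to logarithmic factors. The lower bound uses two aliasing frequencies on two coordinate axes. This idea goes back to Smolyak and Korobov, cf. [3, Appendix B], and appears in [8] for hyperbolic crosses. The additional smoothness was avoided for special lattices in [14, 10], and for arbitrary reconstructing lattices in [2] at the price of a logarithmic factor. Upper bounds in $L^\infty$ can be found in [12, 2]. Better rates per sample are possible if most nodes of a large lattice are discarded, cf. [1]. Here $M$ is always the size of the whole lattice, i.e., the length of the FFT.

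We treat the range $\alpha>0$, $\beta>0$, which corresponds to $-\infty<T<0$ in [9]. Let $\sigma:=\alpha/d+\beta>1/2$. Then $M$ freely chosen nodes allow an $L^2$ error of order $M^{-\sigma}$, cf. [5]. The size bound $M\le|\mathcal I|^2$ leads at best to the exponent $\sigma/2$, while the argument with two axes only excludes exponents above $(\alpha+\beta)/2$. For $d\ge3$, none of these three numbers is the exponent for lattices. We show that the exact order is $M^{-\rho}$, where

$$
\rho=\frac\alpha d+\frac\beta2+\begin{cases}0&\text{for even }d,\\[1mm] \dfrac{\alpha\beta}{d\,(2d\alpha+(d^2-1)\beta)}&\text{for odd }d.\end{cases}\tag{1.1}
$$

The obstruction consists of two cubes of frequencies in complementary coordinate subspaces of dimensions $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$.

In $L^q$ with $q>2$, cubes in overlapping subspaces matter as well, because one dual lattice vector then causes many collisions. This leads to the exponent $\rho_q$ in (2.4). It may be smaller than both $\rho$ and the bound $\sigma-1/2+1/q$, which holds for all sampling sets. For instance, if $d=4$ and $\alpha=\beta=1$, the exact orders are $M^{-3/4}$ in $L^2$ and $M^{-14/19}$ in $L^\infty$. On the other hand, a single lattice is order optimal in $L^\infty$ among all sampling sets whenever $\alpha>2(d-1)\beta(\sigma-1)$. To our knowledge, the optimal exponents for $\alpha,\beta>0$ and $d\ge3$ have not been determined before.

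We proceed as follows. Section 2 fixes the notation and solves an extremal problem for pairs of dyadic blocks. The lower bounds are proved in Section 3, see Theorem 3.2. In Section 4, we determine the size of the smallest reconstructing lattice in Theorem 4.1, and we remove the additional smoothness from the $L^2$ estimate of [9] in Theorem 4.4. Section 5 contains the main result for all $q$, Theorem 5.2. Section 6 works out an example, and Section 7 lists what remains open.

## 2 Prerequisite

Throughout, $d\ge2$, $\alpha>0$, $\beta>0$ and $\gamma\in(0,1]^d$ are fixed. The constants hidden in $\lesssim$, $\asymp$ and $\mathcal O$ may depend on these parameters and on $q$, but not on the lattice, its size, the refinement or the function.

### 2.1 Sampling at rank-1 lattice nodes

Let $\mathbb T^d:=\mathbb R^d/\mathbb Z^d$ and $e_k(x):=\mathrm e^{2\pi\mathrm i k\cdot x}$. The rank-1 lattice $\Lambda(z,M):=\{jz/M: j=0,\dots,M-1\}\subset\mathbb T^d$, $z\in\mathbb Z^d$, has the dual lattice

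$$L:=\{h\in\mathbb Z^d:h\cdot z\equiv0 \pmod M\}.$$

A *lattice of arbitrary rank* is a finite subgroup of $\mathbb T^d$. Its dual lattice $L$ consists of all $h$ with $e_h=1$ at all nodes, and the index of $L$ in $\mathbb Z^d$ equals the number of nodes. A lattice is *reconstructing* for $\mathcal I\subset\mathbb Z^d$ if each coset of $L$ contains at most one element of $\mathcal I$.

Let $f$ have an absolutely convergent Fourier series. Applying the lattice rule to its Fourier coefficients on a finite set $\mathcal I$ gives

$$\tilde S_{\mathcal I}f=\sum_{k\in\mathcal I}\Big(\sum_{h\in L}\hat f_{k+h}\Big)e_k,\tag{2.1}$$

which is computed by one FFT of length $M$, see [9, Algorithm 3]. We use the following known result, see [7] and, in this form, [11, Lemma 5].

**Lemma 2.1.** *Let $\mathcal I\subset\mathbb Z^d$ be finite. For every prime*
$$M>\max\Big\{\tfrac12(|\mathcal I-\mathcal I|+1),\ 2\max_{k\in\mathcal I}\|k\|_\infty\Big\},$$
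*a reconstructing rank-1 lattice of size $M$ for $\mathcal I$ can be constructed component by component.*

### 2.2 Function spaces and frequency index sets

As in [9], we use the weight

$$\omega(k):=\max(1,\|k\|_1)^\alpha\prod_{s=1}^d\max(1,\gamma_s^{-1}|k_s|)^\beta$$

and the spaces $\mathcal A=\mathcal A^{\alpha,\beta,\gamma}(\mathbb T^d)$ and $\mathcal H=\mathcal H^{\alpha,\beta,\gamma}(\mathbb T^d)$ with the norms

$$\|f|\mathcal A\|:=\sum_{k}\omega(k)|\hat f_k|,\qquad \|f|\mathcal H\|:=\Big(\sum_k\omega(k)^2|\hat f_k|^2\Big)^{1/2}.$$

For $R\ge1$, let $\mathcal I(R):=\{k\in\mathbb Z^d:\omega(k)\le R\}$. The index sets of [9] with $T=-\alpha/\beta$ are $\mathcal I_N^{d,T,\gamma}=\mathcal I(N^{\alpha+\beta})$.

For $a,b\in[0,\infty)^d$, we write $|a|:=a_1+\dots+a_d$, and we denote the componentwise maximum and minimum by $a\vee b$ and $a\wedge b$. We set

$$W(a):=\alpha\|a\|_\infty+\beta|a|,\qquad W(a,b):=\max\{W(a),W(b)\},\qquad \sigma:=\alpha/d+\beta,$$

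so that $W(a)\ge\sigma|a|$. For $a\in\mathbb N_0^d$, we define the dyadic block and the box

$$\Delta_a:=\{k\in\mathbb Z^d:\lfloor2^{a_s-1}\rfloor\le|k_s|<2^{a_s}\ \forall s\},\qquad Q_a:=\{k\in\mathbb Z^d:|k_s|<2^{a_s}\ \forall s\}.$$

The blocks form a partition of $\mathbb Z^d$. With $\mathbf 1:=(1,\dots,1)^\top$, we have

$$|\Delta_a|=2^{|a|}\asymp|Q_a|,\qquad \Delta_a-\Delta_b\subset Q_{(a\vee b)+\mathbf 1},\qquad \omega(k)\asymp2^{W(a)}\ \text{ for }k\in\Delta_a.\tag{2.2}$$

If $\sigma>1/2$, then $\sum_k\omega(k)^{-2}\lesssim\sum_a2^{(1-2\sigma)|a|}<\infty$, so the functions in $\mathcal H$ have absolutely convergent Fourier series. We assume $\sigma>1/2$ whenever we sample functions from $\mathcal H$.

For $\mathcal F\in\{\mathcal A,\mathcal H\}$, we study the quantity

$$E_M(\mathcal F,L^q):=\inf_{\Lambda}\ \inf_{\Phi}\ \sup_{\|f|\mathcal F\|\le1}\big\|f-\Phi\big((f(x))_{x\in\Lambda}\big)\big\|_q .$$

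Here $\Lambda$ runs through the rank-1 lattices of size at most $M$, $\Phi$ is an arbitrary map into $L^q(\mathbb T^d)$, and $\|\cdot\|_q$ is the norm of this space.

### 2.3 The exponents

For $j=0,\dots,d$, let $w_j:=\alpha+j\beta$ and $g_j:=j/w_j$. The sequence $(g_j)$ is strictly increasing and strictly concave, and $g_d=1/\sigma$. For $1\le i,j\le d$, we put

$$c_{ij}:=\frac{(i+j-d)_+}{w_{\max(i,j)}},\qquad u_{ij}:=g_i+g_j-c_{ij},\tag{2.3}$$

where $(x)_+:=\max(0,x)$. Note that $0\le c_{ij}\le\min(g_i,g_j)$. For $1\le q\le\infty$, we define

$$\vartheta:=\Big(\frac12-\frac1q\Big)_+,\qquad \rho_q:=\min_{1\le i,j\le d}\frac{1-\vartheta c_{ij}}{u_{ij}}.\tag{2.4}$$

We call $q$ *regular* if no two distinct minimizing pairs $(i,j)$ in (2.4) have the same first index. By symmetry, they then have distinct second indices as well.

**Lemma 2.2.**

*(i) Every $q\le2$ is regular, and $\rho_q=(g_{\lfloor d/2\rfloor}+g_{\lceil d/2\rceil})^{-1}=\rho$ for these $q$, with $\rho$ from (1.1). Moreover, $\sigma/2<\rho<\sigma$.*

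*(ii) All but finitely many $q\in[1,\infty]$ are regular.*

*(iii) We have $\rho_q\le\min(\rho,\sigma-\vartheta)$. If*
$$\vartheta\alpha>(\sigma-2\vartheta)(d-1)\beta,\tag{2.5}$$
*then $q$ is regular and $\rho_q=\sigma-\vartheta$. If the opposite strict inequality holds, then $\rho_q<\sigma-\vartheta$.*

*Proof.* (i) We have to maximize $u_{ij}$. Let $i\le j$. If $i+j\le d$, then $u_{ij}=g_i+g_j\le g_i+g_{d-i}$, with equality only for $j=d-i$. If $i+j>d$, then $u_{ij}=g_i+(d-i)/w_j\le g_i+g_{d-i}$, with equality only for $i=d$. By strict concavity, $g_i+g_{d-i}$ is maximal exactly for $i\in\{\lfloor d/2\rfloor,\lceil d/2\rceil\}$. Hence, $(\lfloor d/2\rfloor,\lceil d/2\rceil)$ is the only maximizing pair with $i\le j$, and the maximum lies strictly between $g_d$ and $2g_d$. Inserting $g_j=j/w_j$ gives (1.1).

(ii) Each quotient in (2.4) is an affine function of $\vartheta$, which determines $u_{ij}$ and $c_{ij}$ and hence their sum $g_i+g_j$. Thus, the functions for $(i,j)$ and $(i,j')$ with $j\ne j'$ agree for at most one $\vartheta$. By (i), the value $\vartheta=0$ causes no exception.

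(iii) The pair from (i) gives the quotient $\rho$, and the pair $(d,d)$ gives $\sigma-\vartheta$. The quotient for $(i,j)$ is larger than, equal to or smaller than $\sigma-\vartheta$ according as

$$G_{ij}:=(\sigma-\vartheta)u_{ij}+\vartheta c_{ij}=(\sigma-\vartheta)(g_i+g_j)-(\sigma-2\vartheta)c_{ij}$$

is smaller than, equal to or larger than $1$.

Let $\sigma\le2\vartheta$, in which case (2.5) holds. From $c_{ij}\le(g_i+g_j)/2$, we infer $G_{ij}\le\sigma(g_i+g_j)/2$. This is less than $1$ unless $i=j=d$.

Let $\sigma>2\vartheta$. We have $c_{ij}\ge(i+j-d)/w_d$, with equality for $j=d$. Consequently, $G_{ij}\le\psi_i+\psi_j$, with equality for $j=d$, where

$$\psi_i:=(\sigma-\vartheta)g_i-(\sigma-2\vartheta)\frac{i-d/2}{w_d}.$$

The sequence $(\psi_i)$ is concave, $\psi_d=1/2$, and

$$\psi_d-\psi_{d-1}=\frac{\vartheta\alpha-(\sigma-2\vartheta)(d-1)\beta}{w_dw_{d-1}}.$$

If this difference is positive, then $\psi_i<1/2$ for all $i<d$, so $(d,d)$ is the only minimizing pair. If it is negative, then $G_{d-1,d}>1$. ∎

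### 2.4 Pairs of dyadic blocks

We call $D:[0,\infty)^{2d}\to[0,\infty)$ *admissible* if its domain is a finite union of polyhedral cones, on each of which $D$ is linear. We call such a function *nondegenerate* if its zero set is a finite union of rays. Since $\alpha>0$, an example is

$$D_0(a,b):=W(a)-\sigma|a|+|b|=\alpha\big(\|a\|_\infty-|a|/d\big)+|b|.\tag{2.6}$$

For $m\ge0$, let $\ell_D(m):=1$ if $D$ is nondegenerate, and $\ell_D(m):=(1+m)^{2d}$ otherwise. The next lemma is a version of the principle, familiar from sparse grids [6], that a dyadic sum with isolated maxima produces no logarithmic factor.

**Lemma 2.3.** *Let an admissible function $D$ and $\theta>0$ be given. Then, for all $m\ge0$,*
$$\sum_{a,b\in\mathbb N_0^d}2^{-\theta\left(D(a,b)+\left|\,|a\vee b|-m\right|\right)}\le C_{D,\theta}\,\ell_D(m).$$

*Proof.* It suffices to show that, for $n\in\mathbb N$, there are $\mathcal O(\ell_D(m)n^{2d})$ pairs with $D(a,b)\le n$ and $\big||a\vee b|-m\big|\le n$. All entries of such a pair are at most $m+n$, which settles the degenerate case.

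Let $D$ be nondegenerate, and fix finitely many generators for each cone. We write $y=(a,b)$ as a nonnegative combination of the generators of a cone containing it. The generators with $D>0$ have coefficients $\mathcal O(n)$, and the remaining terms add up to a zero $y^0$ of $D$. Thus, $\|y-y^0\|=\mathcal O(n)$.

The function $(a,b)\mapsto|a\vee b|$ is Lipschitz continuous, so its value at $y^0$ is $m+\mathcal O(n)$. It is also homogeneous and positive away from the origin. On each ray, this confines $y^0$ to a segment of length $\mathcal O(n)$. Hence, $y$ lies in one of a bounded number of balls of radius $\mathcal O(n)$. ∎

For $S\subset\{1,\dots,d\}$, let $v_S:=\mathbf 1_S/w_{|S|}$, where $\mathbf 1_S$ is the indicator vector. If $|S|=i\ge1$ and $|S'|=j\ge1$, then

$$W(v_S)=1,\qquad |v_S|=g_i,\qquad |v_S\wedge v_{S'}|\ge c_{ij},\qquad |v_S\vee v_{S'}|\le u_{ij}.\tag{2.7}$$

Both inequalities are equalities if $|S\cap S'|=(i+j-d)_+$. The following lemma shows that pairs of such vectors are extremal among all pairs of blocks.

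**Lemma 2.4.** *Let $\sigma>2\vartheta$. Then, $\rho_q>\vartheta$, and the function*
$$D(a,b):=W(a,b)-\rho_q|a\vee b|-\vartheta|a\wedge b|\tag{2.8}$$
*is admissible, and in particular nonnegative. If $q$ is regular, then $D$ is nondegenerate.*

*Proof.* We have $\vartheta(u_{ij}+c_{ij})=\vartheta(g_i+g_j)\le2\vartheta/\sigma<1$, which gives $\rho_q>\vartheta$. Therefore, the function

$$\Psi(a,b):=\rho_q|a\vee b|+\vartheta|a\wedge b|=\vartheta(|a|+|b|)+(\rho_q-\vartheta)|a\vee b|$$

is convex. For nonempty $S,S'$ of cardinalities $i,j$, we infer from (2.7) that

$$\Psi(v_S,v_{S'})\le\rho_qu_{ij}+\vartheta c_{ij}\le1.$$

The value $1$ is possible only if $(i,j)$ is a minimizing pair. If one of the two sets is empty, then $\Psi(v_S,v_{S'})\le\rho_qg_d\le\rho/\sigma<1$.

Clearly, $D$ is linear on each of finitely many polyhedral cones covering its domain. By homogeneity, it remains to consider pairs with $W(a,b)=1$. Let $a_{(1)}\ge\dots\ge a_{(d)}$ be the ordered entries of $a$, let $a_{(d+1)}:=0$, and let $S_i$ be the set of positions of the first $i$ of them. We put $\lambda_i:=w_i(a_{(i)}-a_{(i+1)})$ for $i\ge1$. These numbers add up to $W(a)$. With $\lambda_0:=1-W(a)$ and $S_0:=\emptyset$, we obtain the convex combination $a=\sum_{i=0}^d\lambda_iv_{S_i}$. Likewise, $b=\sum_{j=0}^d\mu_jv_{S'_j}$. Convexity yields

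$$\Psi(a,b)\le\sum_{i,j=0}^d\lambda_i\mu_j\Psi(v_{S_i},v_{S'_j})\le1,$$

i.e., $D(a,b)\ge0$.

If $D(a,b)=0$, then every pair $(i,j)$ with $\lambda_i\mu_j>0$ is minimizing. For regular $q$, only one $\lambda_i$ and one $\mu_j$ can then be positive. Hence, $(a,b)$ is one of the finitely many pairs $(v_S,v_{S'})$. ∎

## 3 Lower bounds for sampling at lattice nodes

We apply the pigeonhole argument of [8, 2] to two cubes instead of two axes, and we count the collisions caused by the resulting dual vector.

**Lemma 3.1.** *Let a subgroup $L\subset\mathbb Z^d$ of index at most $M$ and indices $1\le i,j\le d$ be given. Then, there exist $h\in L\setminus\{0\}$ and a product $K\subset\mathbb Z^d$ of integer intervals such that*
$$|K|\ge M^{c_{ij}/u_{ij}}\qquad\text{and}\qquad\omega(k),\ \omega(k+h)\lesssim M^{1/u_{ij}}\quad\text{for all }k\in K.$$

*Proof.* Let $\tau:=(\log_2M)/u_{ij}$, $a:=\tau v_{\{1,\dots,i\}}$ and $b:=\tau v_{\{d-j+1,\dots,d\}}$. By (2.7), we have $W(a)=W(b)=\tau$, $|a\vee b|=\log_2M$ and $|a\wedge b|=\tau c_{ij}$.

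The box $\prod_s[0,2^{\max(a_s,b_s)}]$ contains more than $M$ integer points, so two of them lie in the same coset of $L$. Their difference $h\in L\setminus\{0\}$ satisfies $|h_s|\le2^{\max(a_s,b_s)}$. We define $K$ by the conditions

$$|k_s|\le2^{a_s}\ \text{ if }a_s\le b_s,\qquad |k_s+h_s|\le2^{b_s}\ \text{ if }a_s>b_s.$$

Then, $|K|\ge2^{|a\wedge b|}$. Every $k\in K$ satisfies $|k_s|\le2^{a_s+1}$ and $|k_s+h_s|\le2^{b_s+1}$ for all $s$. Hence, both weights are $\lesssim2^\tau$. ∎

**Theorem 3.2.** *Let $1\le q\le\infty$. Then, $E_M(\mathcal A,L^q)\gtrsim M^{-\rho}$. If $\sigma>1/2$, then also*
$$E_M(\mathcal H,L^q)\gtrsim M^{-\rho_q}.$$
*Both bounds remain true if lattices of arbitrary rank with at most $M$ nodes are admitted.*

*Proof.* If $f$ vanishes on the lattice, then $f$ and $-f$ yield the same data. Any algorithm therefore has an error of at least $\|f\|_q$ for one of them.

We first apply Lemma 3.1 with $(i,j)=(\lfloor d/2\rfloor,\lceil d/2\rceil)$ and pick one $k\in K$. The function $f=e_k-e_{k+h}$ vanishes on the lattice, satisfies $\|f\|_q\ge\|f\|_1\ge1$, and has norm $\lesssim M^\rho$ in both spaces. This proves the assertion for $\mathcal A$, and for $\mathcal H$ if $q\le2$.

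For $q>2$, we apply Lemma 3.1 with a minimizing pair from (2.4). Let $p:=\sum_{k\in K}e_k$ and

$$f_y(x):=(1-e_h(x))\,p(x-y),\qquad y\in\mathbb T^d.$$

Each $f_y$ vanishes on the lattice, and $\|f_y|\mathcal H\|\lesssim M^{1/u_{ij}}|K|^{1/2}$. Up to a factor of modulus one, $p$ is a product of Dirichlet kernels. Thus, $|p|\gtrsim|K|$ on a set of measure $\gtrsim|K|^{-1}$, and $\|p\|_q\gtrsim|K|^{1-1/q}$.

For $q<\infty$, Fubini's theorem gives

$$\int_{\mathbb T^d}\|f_y\|_q^q\,\mathrm dy=\|1-e_h\|_q^q\,\|p\|_q^q\ge\|p\|_q^q,$$

so $\|f_y\|_q\ge\|p\|_q$ for some $y$. For $q=\infty$, any $y$ with $e_h(y)=-1$ has this property. We conclude that

$$\frac{\|f_y\|_q}{\|f_y|\mathcal H\|}\gtrsim|K|^{\vartheta}M^{-1/u_{ij}}\ge M^{-(1-\vartheta c_{ij})/u_{ij}}=M^{-\rho_q}.\qquad ∎$$

## 4 Approximate reconstruction using reconstructing rank-1 lattices

### 4.1 Size of reconstructing rank-1 lattices

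**Theorem 4.1.** *For $R\ge1$, the smallest reconstructing rank-1 lattice for $\mathcal I(R)$ has size $\asymp R^{1/\rho}$. Equivalently, for $-\infty<T<0$ and $N\ge1$, the smallest one for $\mathcal I_N^{d,T,\gamma}$ has size $\asymp N^\kappa$, where*
$$\kappa=(1-T)\left(\frac{\lfloor d/2\rfloor}{\lfloor d/2\rfloor-T}+\frac{\lceil d/2\rceil}{\lceil d/2\rceil-T}\right).$$
*The lower bound holds for lattices of arbitrary rank, and the upper bound is attained by the component-by-component construction.*

*Proof.* By Lemma 3.1, for every lattice with at most $M$ nodes some coset of $L$ contains two distinct frequencies of weight $\lesssim M^\rho$. If the lattice is reconstructing for $\mathcal I(R)$, one of them has weight larger than $R$. Hence, $R\lesssim M^\rho$.

For the upper bound, let $D$ be the function (2.8) for $q=2$. It is nondegenerate by Lemmata 2.2 and 2.4. We choose $m=\rho^{-1}\log_2R+\mathcal O(1)$, $m\ge0$, such that $W(a)\le\rho m$ for every block $\Delta_a$ which meets $\mathcal I(R)$. For two such blocks, $x:=|a\vee b|-m$ satisfies $x\le-D(a,b)/\rho$. By (2.2) and Lemma 2.3, we obtain

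$$|\mathcal I(R)-\mathcal I(R)|\lesssim\sum_{W(a,b)\le\rho m}2^{|a\vee b|}\le2^m\sum_{a,b}2^{-|x|/2-D(a,b)/(2\rho)}\lesssim R^{1/\rho}.$$

Moreover, $\|k\|_\infty\le R^{g_1}\le R^{1/\rho}$ for $k\in\mathcal I(R)$. Lemma 2.1 and Bertrand's postulate yield the upper bound. Finally, $\kappa=(\alpha+\beta)/\rho$ for $T=-\alpha/\beta$. ∎

For comparison, $|\mathcal I(R)|\asymp R^{1/\sigma}$. The upper bound is [9, Lemma 2.6], and the lower bound follows by inscribing a cube. For even $d$, the optimal lattice size is therefore of order $|\mathcal I|^{2(d-T)/(d-2T)}$. This exponent takes every value in $(1,2)$ as $T$ runs through $(-\infty,0)$.

### 4.2 Sobolev space $\mathcal A^{\alpha,\beta,\gamma}(\mathbb T^d)$

**Corollary 4.2.** *For all $1\le q\le\infty$, we have $E_M(\mathcal A,L^q)\asymp M^{-\rho}$.*

*Proof.* By [9, Theorem 3.4] with $T=-\alpha/\beta$, every reconstructing rank-1 lattice for $\mathcal I(R)$ satisfies $\|f-\tilde S_{\mathcal I(R)}f\|_\infty\le2R^{-1}\|f|\mathcal A\|$. Theorem 4.1 allows $R\asymp M^\rho$, and Theorem 3.2 gives the lower bound. ∎

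### 4.3 Hilbert space $\mathcal H^{\alpha,\beta,\gamma}(\mathbb T^d)$

As in [2], we count the points of a coset block by block. In addition, we show that a coset can meet only few blocks of a given weight.

**Lemma 4.3.** *Let a reconstructing lattice for $\mathcal I(R)$, $R\ge1$, and a coset $C$ of its dual lattice be given. For $n\in\mathbb N_0$, let $C_n:=\{k\in C:2^nR<\omega(k)\le2^{n+1}R\}$. Then,*
$$|C_n|\lesssim(n+1)^d\,2^{n/\sigma}.$$

*Proof.* First, we bound the number of points in a block $\Delta_a$ which meets $C_n$. There is a constant $c$ such that $Q_{a'}\subset\mathcal I(R)$ whenever $W(a')\le\log_2R-c$ or $a'=0$. Starting from $a$, we repeatedly lower all maximal entries by one, and we stop at the first vector $a'$ with one of these two properties.

A step with $j$ maximal entries lowers the sum of the entries by $j$, and it lowers $W$ by $w_j\ge\sigma j$. The total decrease of $W$ is at most $n+\mathcal O(1)$. Hence, $|a|-|a'|\le n/\sigma+\mathcal O(1)$, and $\Delta_a$ is covered by $\mathcal O(2^{n/\sigma})$ integer translates of $Q_{a'}$. By the reconstruction property, each translate contains at most one point of $C$.

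Second, we bound the number of blocks which meet $C_n$. We call a coordinate $s$ of $k\in C_n$ *large* if $|k_s|^\beta\ge2^{n+1+w_d}$. Let $k,k'\in C_n$ be distinct points with the same set $U$ of large coordinates, and let $S:=\{s:|k_s|\ge|k'_s|\}$. We write $k-k'=p-p'$, where $p$ is supported in $S$ and $p'$ in its complement. Then, $|p_s|\le2|k_s|$ and $|p'_s|\le2|k'_s|$, so

$$\omega(p)\le2^{w_d}\omega(k)\prod_{s\notin S}\max(1,|k_s|)^{-\beta},\qquad \omega(p')\le2^{w_d}\omega(k')\prod_{s\in S}\max(1,|k'_s|)^{-\beta}.$$

If $U$ met both $S$ and its complement, then $p$ and $p'$ would be distinct elements of $\mathcal I(R)$ in the same coset, which is impossible. Hence, $(|k_s|)_{s\in U}$ and $(|k'_s|)_{s\in U}$ are comparable in the componentwise order.

Now we fix $U$ and the block indices $a_s$ for $s\notin U$. There are $\mathcal O((n+1)^d)$ choices. For each choice, the occurring block indices $a$ form a chain. Along this chain, $W$ increases by at least $\beta$ in each step, while $W(a)=n+\log_2R+\mathcal O(1)$. Thus, the chain has bounded length, and the assertion follows. ∎

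**Theorem 4.4.** *Let $\sigma>1/2$, $T=-\alpha/\beta$ and $N\ge1$. For every reconstructing rank-1 lattice for $\mathcal I=\mathcal I_N^{d,T,\gamma}$ and every $f\in\mathcal H$, we have*
$$\|f-\tilde S_{\mathcal I}f\|_2\lesssim N^{-(\alpha+\beta)}\|f|\mathcal H\|.$$
*Consequently, $E_M(\mathcal H,L^q)\asymp M^{-\rho}$ for $1\le q\le2$.*

*Proof.* Let $R:=N^{\alpha+\beta}$. The elements of $\mathcal I$ lie in distinct cosets. Thus, (2.1) and the Cauchy–Schwarz inequality give

$$\|f-\tilde S_{\mathcal I}f\|_2^2\le\Big(R^{-2}+\max_{k\in\mathcal I}\sum_{h\in L\setminus\{0\}}\omega(k+h)^{-2}\Big)\|f|\mathcal H\|^2.$$

All frequencies $k+h$ in this sum lie outside $\mathcal I$. By Lemma 4.3, the sum is $\lesssim R^{-2}\sum_{n\ge0}(n+1)^d2^{n/\sigma-2n}\lesssim R^{-2}$. The second assertion follows from Theorems 4.1 and 3.2. ∎

Thus, for $\alpha,\beta>0$ and $T=-\alpha/\beta$, the $L^2$ estimate in [9, Corollary 3.8] holds without additional smoothness. With the lattices from Theorem 4.1, the method of [9] is order optimal in $L^2$ among all methods based on a lattice of the same size.

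## 5 Approximate reconstruction by interpolation

For $q>2$, we use interpolation as in [13] and [9, Section 3.3]. In each coset of $L$, we select one element of minimal weight $\omega$. Let $\tilde{\mathcal I}$ be the set of these elements, and let $k^*$ be the one in the coset of $k$. By (2.1),

$$f-\tilde S_{\tilde{\mathcal I}}f=\sum_{k\in\mathbb Z^d}\hat f_k\,(e_k-e_{k^*}).\tag{5.1}$$

We find a good lattice by averaging over the generating vector and applying Jensen's inequality, which is a standard technique for lattice rules, cf. [4]. For $u\in\mathbb N_0^d$, let

$$n_u:=|(L\setminus\{0\})\cap Q_{u+\mathbf 1}|.$$

In this section, we use the convention $0^0:=0$.

**Lemma 5.1.** *Let an admissible function $D$ and numbers $0\le\eta\le1$, $\varrho>\eta$ be given. For every prime $M$ and at least two thirds of all $z\in\{0,\dots,M-1\}^d$, we have*
$$X:=\sum_{a,b\in\mathbb N_0^d}n_{a\vee b}^{\,\eta}\,2^{-\varrho|a\vee b|-D(a,b)}\le C_{D,\eta,\varrho}\,M^{-\varrho}\,\ell_D(\log_2M)^{1+\varrho}.$$

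*Proof.* Let $z$ be uniformly distributed and $m:=\log_2M$. A vector $h\notin M\mathbb Z^d$ belongs to $L$ with probability $1/M$. A nonzero vector in $M\mathbb Z^d\cap Q_{u+\mathbf 1}$ has some coordinate $h_s$ which is a nonzero multiple of $M$, and there are at most $2^{u_s+2}/M$ such values. Hence,

$$\mathbb E\,n_u\le(d+1)4^d\,2^{|u|-m}.$$

Let $\lambda:=1/(1+\varrho)$ and $x:=|a\vee b|-m$. Since $n_{a\vee b}$ is a nonnegative integer, $\mathbb E\,n_{a\vee b}^{\eta\lambda}\le\mathbb E\,n_{a\vee b}\lesssim2^x$. We use this bound for $x<0$. For $x\ge0$, we use $\mathbb E\,n_{a\vee b}^{\eta\lambda}\lesssim2^{\eta\lambda x}$, which follows from Jensen's inequality and is trivial for $\eta=0$. As $t\mapsto t^\lambda$ is subadditive, we infer

$$\mathbb E\big[(M^\varrho X)^\lambda\big]\le\sum_{a,b}\mathbb E\big[n_{a\vee b}^{\eta\lambda}\big]\,2^{-\lambda\varrho x-\lambda D(a,b)}\lesssim\sum_{a,b}2^{-\theta(|x|+D(a,b))}$$

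with $\theta:=\lambda\min(1,\varrho-\eta)>0$. Lemma 2.3 and Markov's inequality yield the assertion. ∎

We now prove the main result.

**Theorem 5.2.** *Let $d\ge2$, $\alpha,\beta>0$, $\sigma=\alpha/d+\beta>1/2$ and $1\le q\le\infty$, and let $\rho_q$ be given by (2.4). If $q$ is regular, which holds for all $q\le2$ and for all but finitely many $q>2$, then*
$$E_M(\mathcal H,L^q)\asymp M^{-\rho_q}.$$
*For the remaining $q$ and $M\ge2$, we have*
$$M^{-\rho_q}\lesssim E_M(\mathcal H,L^q)\lesssim M^{-\rho_q}(\log M)^{2d(1+\rho_q)}.$$
*For every prime $M$, the operator $\tilde S_{\tilde{\mathcal I}}$ satisfies the respective upper bound for at least one third of all generating vectors $z\in\{0,\dots,M-1\}^d$.*

*Proof.* The lower bounds are Theorem 3.2. By Bertrand's postulate, it suffices to prove the last assertion, and by Lemma 2.2(i) we may assume $q\ge2$. Let $m:=\log_2M$ and $\|f|\mathcal H\|\le1$.

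Consider a set $K\subset\Delta_a$ with at most $\mu\ge1$ elements in each coset of $L$, and let $F_K:=\sum_{k\in K}\hat f_k(e_k-e_{k^*})$. The Cauchy–Schwarz inequality gives

$$\|F_K\|_2\lesssim\mu^{1/2}2^{-W(a)},\qquad\|F_K\|_\infty\lesssim|K|^{1/2}2^{-W(a)}.$$

Using $\|F_K\|_q\le\|F_K\|_2^{2/q}\|F_K\|_\infty^{1-2/q}$, we obtain

$$\|F_K\|_q\lesssim\mu^{1/q}\,|K|^{\vartheta}\,2^{-W(a)}.\tag{5.2}$$

By (2.2), we may always take $\mu=1+n_a$. We split the sum (5.1) according to three classes of blocks.

*Blocks with $n_a\ge1$.* We apply (5.2) with $K=\Delta_a$. With $D_0$ from (2.6), the total contribution of these blocks is

$$\lesssim\sum_a n_a^{1/q}\,2^{\vartheta|a|-W(a)}=\sum_an_a^{1/q}\,2^{-(\sigma-\vartheta)|a|-D_0(a,0)}.$$

Since $\sigma>1/2$, we have $1/q<\sigma-\vartheta$. By Lemma 5.1, the sum is $\lesssim M^{-(\sigma-\vartheta)}\le M^{-\rho_q}$ for at least two thirds of all $z$.

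*Blocks with $n_a=0$ and $W(a)>\sigma m$, in the case $\sigma\le2\vartheta$.* If $\sigma>2\vartheta$, this class is empty by definition. Otherwise, $\vartheta>0$. With $x:=|a|-m$, estimate (5.2) bounds the contribution of $\Delta_a$ by a constant times

$$2^{\vartheta|a|-W(a)}=M^{-(\sigma-\vartheta)}\,2^{-(\sigma-\vartheta)x-D_0(a,0)}.$$

If $x<0$, the condition $W(a)>\sigma m$ means $D_0(a,0)>\sigma|x|$. In this case,

$$(\sigma-\vartheta)x+D_0(a,0)\ge\frac\vartheta\sigma D_0(a,0)\ge\frac\vartheta2|x|+\frac\vartheta{2\sigma}D_0(a,0).$$

If $x\ge0$, the left-hand side equals $(\sigma-\vartheta)|x|+D_0(a,0)$. Hence, Lemma 2.3 shows that this class contributes $\lesssim M^{-(\sigma-\vartheta)}$ for every $z$.

*The remaining blocks.* Here $n_a=0$, so $\mu=1$. Frequencies with $k=k^*$ do not contribute to (5.1). We split the others into the sets

$$K_{ab}:=\{k\in\Delta_a:k\ne k^*,\ k^*\in\Delta_b\}.$$

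There are at most $n_{a\vee b}$ possibilities for $h=k-k^*$. For fixed $h$, the coordinate $k_s$ takes at most $\min(2^{a_s},2^{b_s})$ values. Thus, $|K_{ab}|\le n_{a\vee b}2^{|a\wedge b|}$. If $K_{ab}\neq\emptyset$, then $\omega(k^*)\le\omega(k)$ implies $W(a,b)\le W(a)+\mathcal O(1)$. By (5.2), the contribution of this class is

$$\lesssim\sum_{a,b}n_{a\vee b}^{\vartheta}\,2^{\vartheta|a\wedge b|-W(a,b)},\tag{5.3}$$

where the sum runs over the pairs with $a$ in this class and $K_{ab}\ne\emptyset$.

If $\sigma>2\vartheta$, the exponent in (5.3) equals $-\rho_q|a\vee b|-D(a,b)$ with $D$ from Lemma 2.4. We apply Lemma 5.1 with $\eta=\vartheta<\rho_q=\varrho$ and obtain the asserted bound for at least two thirds of all $z$.

If $\sigma\le2\vartheta$, we choose $\tau>2\vartheta/\sigma\ge1$ so close to $2\vartheta/\sigma$ that $\vartheta\alpha>(\tau\sigma-2\vartheta)(d-1)\beta$. The parameters $(\tau\alpha,\tau\beta)$ then satisfy (2.5). By Lemma 2.2(iii), $q$ is regular for these parameters, and their exponent (2.4) is $\tau\sigma-\vartheta$.

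All pairs in (5.3) now satisfy $W(a,b)\le\sigma m+\mathcal O(1)$, and therefore

$$2^{-W(a,b)}\lesssim M^{(\tau-1)\sigma}\,2^{-\tau W(a,b)}.$$

Since $\tau\sigma>2\vartheta$, Lemmata 2.4 and 5.1 apply to $(\tau\alpha,\tau\beta)$. For at least two thirds of all $z$, they bound (5.3) by a constant times

$$M^{(\tau-1)\sigma}M^{-(\tau\sigma-\vartheta)}=M^{-(\sigma-\vartheta)}=M^{-\rho_q}.$$

In either case, Lemma 5.1 was used twice, for sums which do not depend on $f$. Both conclusions hold simultaneously for at least one third of all $z$. ∎

Finally, we compare lattices with arbitrary sampling sets.

**Corollary 5.3.** *Let $\sigma>1/2$ and $2\le q\le\infty$. Every algorithm based on $M$ fixed nodes in $\mathbb T^d$ has a worst case error $\gtrsim M^{-(\sigma-\vartheta)}$ in $L^q$ on the unit ball of $\mathcal H$. For rank-1 lattices, the following holds.*

*(I) If $\vartheta\alpha>(\sigma-2\vartheta)(d-1)\beta$, then $E_M(\mathcal H,L^q)\asymp M^{-(\sigma-\vartheta)}$. A single rank-1 lattice is order optimal among all sampling sets.*

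*(II) If $\vartheta\alpha<(\sigma-2\vartheta)(d-1)\beta$, then $E_M(\mathcal H,L^q)\gtrsim M^{-(\sigma-\vartheta)+\delta}$ for some $\delta>0$.*

*Proof.* The first assertion follows from the classical argument with a bump function. We divide $\mathbb T^d$ into $n^d>M$ congruent cubes, where $n\asymp M^{1/d}$. The interior of one cube contains no node. Let $f$ be a fixed nonzero smooth bump function, dilated by $1/n$ and translated into this cube. Then, $\|f\|_q\asymp n^{-d/q}$. Since $\omega(k)\lesssim(1+\|k\|_1)^{d\sigma}$, we have $\|f|\mathcal H\|\lesssim n^{d\sigma-d/2}$. The quotient of these norms is $\gtrsim M^{-(\sigma-\vartheta)}$.

Statements (I) and (II) follow from Theorem 5.2 and Lemma 2.2(iii). ∎

For $q=\infty$, case (I) includes all parameters with $\beta\le1/2$ and $\sigma>1/2$, however large $\alpha$ is. For $q=2$, only case (II) occurs.

## 6 An example

**Example 6.1.** Let $d=4$ and $\alpha=\beta=1$, so that $T=-1$ and $\sigma=5/4$. The set $\mathcal I_N^{4,-1,\gamma}$ has $\asymp N^{8/5}$ elements. For the size of the smallest reconstructing lattice, the argument with two axes and the bound $|\mathcal I|^2$ give $N^2\lesssim M\lesssim N^{16/5}$. Theorem 4.1 gives $M\asymp N^{8/3}$.

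The quotients in (2.4) for $i\le j$ are as follows.

| | $j=1$ | $j=2$ | $j=3$ | $j=4$ |
|---|---|---|---|---|
| $i=1$ | $1$ | $6/7$ | $4/5$ | $(10-2\vartheta)/11$ |
| $i=2$ | | $3/4$ | $(12-3\vartheta)/14$ | $(15-6\vartheta)/16$ |
| $i=3$ | | | $1-\vartheta/2$ | $(20-12\vartheta)/19$ |
| $i=4$ | | | | $5/4-\vartheta$ |

For $0\le\vartheta\le1/2$, only the pairs $(2,2)$, $(3,4)$ and $(4,3)$ can be minimizing. Hence, every $q$ is regular, and

$$E_M(\mathcal H,L^q)\asymp\begin{cases}M^{-3/4}&\text{for }1\le q\le48,\\ M^{-(14+12/q)/19}&\text{for }48\le q\le\infty.\end{cases}$$

For $q>48$, the worst case comes from collisions between a three-dimensional and a four-dimensional cube of frequencies. □

## 7 Conclusion

For positive isotropic and dominating mixed smoothness and fixed $d\ge2$, we determined the optimal exponent of lattice sampling in every $L^q$, assuming $\alpha/d+\beta>1/2$ in the Hilbert space case. For the space $\mathcal A$, and for the space $\mathcal H$ with $q\le2$, the algorithm of [9] attains the exact order on component-by-component lattices. These lattices are smaller than $|\mathcal I|^2$ by a power of $|\mathcal I|$. No other algorithm and no lattice of higher rank improves this order.

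Three questions remain open. We have not determined the logarithmic factor for the finitely many nonregular $q$. Our constants depend on the dimension. Finally, we have not treated errors in the norms of the spaces $\mathcal H^{r,t,\gamma}(\mathbb T^d)$ with $(r,t)\ne(0,0)$, which are also considered in [9].
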